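\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\opt}{\mathsf{opt}}

\title{Fast Submodular Maximization via Entry Sampling: A Simple Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the marginal gains of a monotone submodular function are quadratic forms in dimension $d$, the greedy algorithm selects $k$ out of $n$ elements in $O(knd^2)$ time. The main theorem of Liu, Qin, Song, Wang and Zhao reduces this to $O(\epsilon^{-2}(nd+kn+kd^2)\log(k/\delta))$, with additive loss $k(2-1/e)\epsilon$ and failure probability $\delta$. We give a short, self-contained proof. First, we estimate a quadratic form by sampling entries of its matrix. Second, we select each element by a knockout tournament, which we analyze in expectation. The proof needs no sketch and no tail bound other than Markov's inequality. It gives the better time $O(k(\epsilon^{-2}n+d^2)\log(k/\delta))$ and the smaller loss $k\epsilon$.
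\end{abstract}

\section{Introduction}\label{sec:intro}

Submodular functions model diminishing returns, and many selection tasks, from summarizing documents to placing sensors, ask for $k$ elements on which such a function is large. For a monotone function, repeatedly adding the element of largest marginal gain achieves a $1-1/e$ fraction of the optimum \cite{nwf78}. The expensive part is finding that element.

Liu, Qin, Song, Wang and Zhao \cite{lqswz23} consider instances in which the gain from adding $i$ to $S$ is $u_i^\top h(S)u_i$, for a vector $u_i\in\R^d$ and a matrix $h(S)\in\R^{d\times d}$ of bounded norm. They speed up the search through a chain of reductions. Quadratic forms become inner products in dimension $d^2$, inner products become distances on a sphere, and the distances are estimated by the data structure of Cherapanamjeri and Nelson \cite{cn22}. That structure must withstand adaptively chosen queries, and its analysis rests on a uniform concentration theorem for randomized Hadamard transforms. We show that the whole chain can be avoided.

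\medskip
{\bf Our Results.} We prove the following statement. Its hypotheses are those used in \cite{lqswz23}, and are spelled out in Section~\ref{sec:preli}.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For monotone submodular maximization under a cardinality constraint, there is an algorithm that takes $O(k(\epsilon^{-2}n+d^2)\log(k/\delta))$ time and, with probability at least $1-\delta$, finds a set $S$ of size $k$ with $f(S)\ge(1-1/e)\max_{|T|=k}f(T)-k\epsilon$.
\end{theorem}

This implies the main theorem of \cite{lqswz23} (Theorems 1.1 and 7.4 there), which states time $O(\epsilon^{-2}(nd+kn+kd^2)\log(k/\delta))$ and loss $k(2-1/e)\epsilon$. We know of no proof of that theorem besides the original one. Our argument also closes a gap in it: the initialization in \cite[Theorem 7.3]{lqswz23} has $nd^2$ where the main theorem has $nd$, and the data structure bounds hide additional logarithmic factors.

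\medskip
{\bf Roadmap.} Section~\ref{sec:related} credits the ideas we use. Section~\ref{sec:preli} fixes the setting, and Section~\ref{sec:overview} outlines the argument. Sections~\ref{sec:greedy} and~\ref{sec:main} contain the entire proof. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:app} explains why a norm bound belongs in the statement.

\section{Related Work}\label{sec:related}

The ingredients below are known. Our contribution is to combine them in a form that has a short direct analysis. No cited result is used as a black box.

\paragraph{Submodular functions.}
Lemma~\ref{lem:greedy} is the classical argument of Nemhauser, Wolsey and Fisher \cite{nwf78}, with an error term carried along. Singla, Tschiatschek and Krause \cite{stk16} run a best-arm identification routine in each greedy step, for gains observed with sub-Gaussian noise. Our outer loop has the same form.

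\paragraph{Sampling.}
Lemma~\ref{lem:sample} is the $\ell_2$-sampling estimator for inner products, as used by Clarkson, Hazan and Woodruff \cite{chw10}. They also estimate $n$ inner products at once, by medians of means and a union bound. Doing so here would give $\log(nk/\delta)$ in place of the required $\log(k/\delta)$. We draw samples from a table of copies. This standard device replaces the alias method \cite{w77}, and the same splitting of heavy entries appears in distribution testing \cite{dk16}.

\paragraph{Selection under noise.}
Halving the candidates while sampling the survivors more often is the idea behind median elimination \cite{emm02}. Liu, Wu and Mozafari \cite{lwm19} apply it, with uniformly sampled coordinates, to maximum inner product search without preprocessing. For noisy tournaments see \cite{frpu94}. Closest to Lemma~\ref{lem:knockout} is the knockout algorithm of Falahatgar, Orlitsky, Pichapati and Suresh \cite{fops17}, from which we take the idea of following the best survivor from round to round. These analyses use tail bounds for bounded observations. Our samples can be as large as order $d$, so we work with the expected loss, for which a variance bound suffices.

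\section{Preliminary}\label{sec:preli}

\subsection{Notations}

Write $[n]=\{1,\dots,n\}$, and let $\|A\|_F$ be the Frobenius norm of $A$. For $f:2^{[n]}\to\R$, put $\Delta_f(i|S)=f(S\cup\{i\})-f(S)$. The function $f$ is \emph{monotone} if all these gains are nonnegative. It is \emph{submodular} if $\Delta_f(i|S)\ge\Delta_f(i|T)$ whenever $S\subseteq T$ and $i\notin T$.

Arithmetic operations, array accesses and draws of a uniformly random array index take unit time. Logarithms in running times are understood to be at least $1$.

\subsection{Goal}

Throughout, $f$ is monotone and submodular, $f(\emptyset)=0$, and $1\le k\le n$. We seek a set of size $k$ whose value approximates $\opt:=\max_{|T|=k}f(T)$.

\subsection{Representation of $f(S)$}

\begin{definition}[Normalized quadratic embedding]\label{def:embedding}
The input consists of vectors $u_1,\dots,u_n\in\R^d$ and an oracle $h:2^{[n]}\to\R^{d\times d}$ such that
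\[
\Delta_f(i|S)=u_i^\top h(S)u_i\qquad\text{for all } S\subseteq[n] \text{ and } i\notin S,
\]
with $\|u_i\|_2\le1$ for all $i$ and $\|h(S)\|_F\le1$ for all $S$.
\end{definition}

The main theorem of \cite{lqswz23} leaves monotonicity and the norm bounds implicit, and inherits them from the results used to prove it. Theorem 5.1 there assumes monotonicity. Theorem 7.2 requires the query, which is $h(S)$ written as a vector, to have norm at most $1$. Theorem 7.3 requires $\|u_i\|_2\le D$, and the main theorem treats $D$ as a constant. Taking $D=1$ loses nothing: if $D>1$, use $u_i/D$, $f/D^2$ and $\epsilon/D^2$, which costs a factor $D^4$ in time.

Like the algorithm of \cite{lqswz23}, ours calls $h$ exactly $k$ times. We charge $O(d^2)$ to read each answer. Loading the vectors into memory, if charged, adds $O(nd)$, which is within their bound.

\section{Technique Overview}\label{sec:overview}

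{\bf Sampling from the query.}
Each greedy step may spend $O(d^2)$ time on the matrix $A=h(S)$. That is enough to build a table which produces, in constant time, an unbiased estimate of any $u_i^\top Au_i$ with variance at most $2$. The randomness is drawn after $A$ is known, so adaptivity causes no difficulty.

\medskip
{\bf One match per round.}
We never need all $n$ estimates to be accurate. In a round of a knockout tournament, the drop in the best surviving value is controlled by a single match, the one played by the best survivor. With about $r^4/\epsilon^2$ samples per player in round $r$, the total expected drop is of order $\epsilon\sum_r r^{-2}$, and the total cost is of order $\epsilon^{-2}n\sum_r r^42^{-r}$. Both series converge.

\section{Benchmark: Greedy Selection}\label{sec:greedy}

We first check that small errors in the greedy choices simply add up.

\begin{lemma}[Greedy selection with additive error]\label{lem:greedy}
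Let $S_0=\emptyset$. For $0\le t<k$, let $S_{t+1}=S_t\cup\{j_t\}$, where $j_t\notin S_t$ and
\begin{equation}\label{eq:good}
\Delta_f(j_t|S_t)\ge\max_{i\notin S_t}\Delta_f(i|S_t)-\epsilon .
\end{equation}
Then $f(S_k)\ge(1-1/e)\opt-k\epsilon$.
\end{lemma}

\begin{proof}
Let $T$ be an optimal set. By monotonicity, submodularity and \eqref{eq:good},
\[
\opt-f(S_t)\le f(S_t\cup T)-f(S_t)\le\sum_{i\in T\setminus S_t}\Delta_f(i|S_t)\le k\bigl(f(S_{t+1})-f(S_t)+\epsilon\bigr).
\]
Hence $\opt-f(S_{t+1})\le(1-1/k)(\opt-f(S_t))+\epsilon$. Iterating gives $\opt-f(S_k)\le(1-1/k)^k\opt+k\epsilon\le\opt/e+k\epsilon$.
\end{proof}

\section{Subroutines and Main Algorithm}\label{sec:main}

Section~\ref{sec:sample} estimates one quadratic form, and Section~\ref{sec:knockout} searches among $n$ of them. Section~\ref{sec:final} proves the main theorem.

\subsection{Quadratic Form Estimation}\label{sec:sample}

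\begin{lemma}[Entry sampling]\label{lem:sample}
Given $A\in\R^{d\times d}$ with $\|A\|_F\le1$, we can build in $O(d^2)$ time a table with the following property. For any stored vector $x$ with $\|x\|_2\le1$ and any integer $m\ge1$, it yields in $O(m)$ time a random estimate $\wt w$ with $\E|\wt w-x^\top Ax|\le\sqrt{2/m}$.
\end{lemma}

\begin{proof}
Write each pair $(a,b)\in[d]^2$ into the table $c_{ab}:=1+\lfloor d^2A_{ab}^2\rfloor$ times. The table has length $N\le d^2+d^2\|A\|_F^2\le2d^2$. Draw a uniformly random entry $(a,b)$ and set $X:=NA_{ab}x_ax_b/c_{ab}$. The pair $(a,b)$ has probability $c_{ab}/N$, and $c_{ab}\ge d^2A_{ab}^2$, so
\[
\E X=\sum_{a,b}A_{ab}x_ax_b=x^\top Ax,
\qquad
\E X^2=N\sum_{a,b}\frac{A_{ab}^2}{c_{ab}}\,x_a^2x_b^2\le\frac{N}{d^2}\|x\|_2^4\le2 .
\]
Let $\wt w$ be the average of $m$ independent copies of $X$. It has mean $x^\top Ax$ and variance at most $2/m$, and the claim follows from the Cauchy--Schwarz inequality.
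\end{proof}

\subsection{Quadratic Form Search by Knockout}\label{sec:knockout}

Fix a matrix $A$ as above together with its table, a nonempty set $C\subseteq[n]$, and $\epsilon\in(0,1)$. Put $w_i:=u_i^\top Au_i$.

The procedure $\textsc{Knockout}(A,C,\epsilon)$ lists the elements of $C$, repeating one of them until the length is a power of two, $2^q<2n$. In round $r=1,\dots,q$ it splits the list into pairs. For each entry $i$ it computes an estimate $\wt w_i$ of $w_i$ by Lemma~\ref{lem:sample}, using
\[
m_r:=\lceil128/\epsilon^2\rceil\,r^4
\]
fresh samples. From each pair it keeps the entry with the larger estimate, breaking ties arbitrarily. It returns the last remaining entry.

\begin{lemma}[Correctness and running time of \textsc{Knockout}]\label{lem:knockout}
The procedure takes $O(\epsilon^{-2}n)$ time, and its output $J\in C$ satisfies $\E[\max_{i\in C}w_i-w_J]\le\epsilon/2$.
\end{lemma}

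\begin{proof}
Round $r$ has at most $4n2^{-r}$ entries, so the time is $O(\epsilon^{-2}n\sum_{r\ge1}r^42^{-r})=O(\epsilon^{-2}n)$.

Let $W_r$ be the largest true value $w_i$ on the list after $r$ rounds, so that $W_0=\max_{i\in C}w_i$ and $W_q=w_J$. Condition on the list and its pairing at the start of round $r$. Let $i$ be an entry with $w_i=W_{r-1}$, and let $j$ be its opponent. If $i$ is kept, then $W_r=W_{r-1}$. Otherwise $W_r\ge w_j$ and $\wt w_j\ge\wt w_i$. In both cases
\[
W_{r-1}-W_r\le|\wt w_i-w_i|+|\wt w_j-w_j| .
\]
By Lemma~\ref{lem:sample}, the right side has expectation at most $2\sqrt{2/m_r}\le\epsilon/(4r^2)$. Summing over $r$ and using $\sum_{r\ge1}r^{-2}\le2$ gives $\E[W_0-W_q]\le\epsilon/2$.
\end{proof}

\subsection{Submodular Function Maximization with Knockout}\label{sec:final}

In each greedy step, Algorithm~\ref{alg:main} holds a few tournaments and compares their winners exactly.

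\begin{algorithm}[!ht]
\caption{Greedy selection by knockout}\label{alg:main}
\begin{algorithmic}[1]
\State $S_0\gets\emptyset$, \ $R\gets\lceil\log_2(k/\delta)\rceil$
\For{$t=0\to k-1$}
  \State $A\gets h(S_t)$, and build the table for $A$ \Comment{Lemma~\ref{lem:sample}}
  \State Run $\textsc{Knockout}(A,[n]\setminus S_t,\epsilon)$ independently $R$ times \Comment{Lemma~\ref{lem:knockout}}
  \State Compute $u_j^\top Au_j$ exactly for each of the $R$ winners $j$, and let $j_t$ be the best winner
  \State $S_{t+1}\gets S_t\cup\{j_t\}$
\EndFor
\State \Return $S_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $f$ be a monotone submodular function with $f(\emptyset)=0$, given as in Definition~\ref{def:embedding}. Let $1\le k\le n$ and $\epsilon,\delta\in(0,1)$. Algorithm~\ref{alg:main} always runs in $O(k(\epsilon^{-2}n+d^2)\log(k/\delta))$ time and returns a set $S_k$ of size $k$. With probability at least $1-\delta$,
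\[
f(S_k)\ge(1-1/e)\opt-k\epsilon .
\]
In particular, the time is $O(\epsilon^{-2}(nd+kn+kd^2)\log(k/\delta))$, and $f(S_k)\ge(1-1/e)\opt-k(2-1/e)\epsilon$ with the same probability.
\end{theorem}

\begin{proof}
An iteration spends $O(d^2)$ time on the table, $O(R\epsilon^{-2}n)$ on the tournaments and $O(Rd^2)$ on exact evaluations. This gives the running time.

Condition on $S_t$. For the winner $J$ of one tournament, the loss $\max_{i\notin S_t}\Delta_f(i|S_t)-\Delta_f(J|S_t)$ is nonnegative, and by Lemma~\ref{lem:knockout} its mean is at most $\epsilon/2$. By Markov's inequality, it exceeds $\epsilon$ with probability at most $1/2$. Since $j_t$ is the best of $R$ independent winners, \eqref{eq:good} fails with probability at most $2^{-R}\le\delta/k$. So with probability at least $1-\delta$ it holds in all $k$ iterations, and Lemma~\ref{lem:greedy} finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

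The main theorem of \cite{lqswz23} follows from the greedy recurrence, one second-moment calculation and one telescoping sum. Since the table depends only on the current matrix, the vectors need no preprocessing, and nothing but the current solution is carried from one greedy step to the next.

\appendix

\section{The Role of the Normalization}\label{sec:app}

This appendix is not used in the proof. It shows that reading the theorem of \cite{lqswz23} with no norm bounds at all would give quadratic-time triangle detection. No such algorithm is known; see \cite{af26} for background.

\begin{lemma}[Reduction from triangle detection]
Suppose an algorithm meets the guarantee in the last sentence of Theorem~\ref{thm:main} for all quadratic embeddings, whatever their norms. Then one can decide whether an $n$-vertex graph has a triangle in $O(n^2)$ time, with error probability at most $1/3$.
\end{lemma}

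\begin{proof}
Let $B$ be the adjacency matrix. Take $d=n$, let $u_i$ be the $i$-th column of $B$, and let $h(S)=B$ for every $S$. This represents the monotone modular function $f(S)=\sum_{i\in S}(B^3)_{ii}$, where $(B^3)_{ii}$ is twice the number of triangles through $i$. Run the algorithm with $k=1$, $\epsilon=1/2$ and $\delta=1/3$, and evaluate $f$ on its output $S$. This takes $O(n^2)$ time. If there is no triangle, then $f(S)=0$. Otherwise $\opt\ge2$, and with probability at least $2/3$,
\[
f(S)\ge2(1-1/e)-(2-1/e)/2=1-\frac{3}{2e}>0 .\qedhere
\]
\end{proof}

\end{document}
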